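\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}

\title{Slicing with Local Designs: Optimal Rates for Computing Sliced Wasserstein Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sliced $p$-Wasserstein distance on $\mathbb R^d$ is defined by an integral over the sphere and computed from $n$ directions. This paper determines the accuracy attainable in this way. For all $p\ge1$ and $d\ge2$, we prove that the minimax root mean square error of randomized linear rules for $SW_p^p$ has the exact order $n^{-1/2-\min\{p,3/2\}/(d-1)}$. An unbiased equal-weight rule attains it, with no regularity assumption on the measures. Thus the previously known rate $n^{-1/2-1/(d-1)}$ is optimal only for $p=1$. We also prove that, in every dimension, one fixed set of directions beats the Monte Carlo rate for all pairs of measures on the unit ball simultaneously.
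\end{abstract}

\section{Introduction}
Sliced Wasserstein distances are used throughout machine learning, from texture mixing \cite{rabin} and point cloud processing \cite{qmc} to topological data analysis \cite{carriere} and generative modeling \cite{deshpande}. Their appeal is that optimal transport on a line reduces to sorting. For probability measures $\mu,\nu$ on $\mathbb R^d$ and $p\ge1$, one sets
\begin{equation}\label{SW}
 SW_p^p(\mu,\nu)=\int_{\Sp}F_{\mu,\nu}\,d\sigma,\qquad
 F_{\mu,\nu}(\theta)=W_p^p(\theta_\#\mu,\theta_\#\nu),
\end{equation}
where $\sigma$ is the uniform probability measure and $\theta_\#\mu$ is the law of $\theta\cdot x$ under $\mu$. Each evaluation of $F_{\mu,\nu}$ requires sorting the data, so the number $n$ of directions governs the computational cost.

Independent directions give an error of order $n^{-1/2}$ \cite{nadjahi}. Many alternatives have been proposed, including quasi-Monte Carlo points and their random rotations \cite{qmc}, control variates \cite{nguyenho,shcv,neighbors}, and repulsive point processes \cite{repulsive}. We refer to \cite{guide} for a comparison, and to \cite{fast,minimax} for recent work involving spherical designs and control variates, respectively. The analysis is difficult because $F_{\mu,\nu}$ is Lipschitz but in general not $C^1$. Lipschitz continuity yields the order $n^{-1/(d-1)}$ for fixed directions, and the order $n^{-1/2-1/(d-1)}$ for randomized methods such as control neighbors \cite{neighbors}. To the best of our knowledge, nothing faster has been proved for general measures.

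Both orders are optimal for arbitrary Lipschitz integrands \cite{bakhvalov}. Transport costs, however, form a small part of that class, and the best possible accuracy for \eqref{SW} has remained open. Our purpose is to determine it.

We make three contributions. First, we show that an equal-weight rule has error $O(n^{-1/2-\min\{p,3/2\}/(d-1)})$. For the common case $p=2$, $d=3$, this replaces $n^{-1}$ by $n^{-5/4}$. Second, we prove a matching lower bound for all randomized linear rules, with no logarithmic gap even at the transition point $p=3/2$. Third, we bound the error uniformly over all pairs of measures on a ball. This is the guarantee needed when the same directions are reused during training. Its exponent exceeds $1/2$ in every dimension, whereas the Lipschitz exponent $1/(d-1)$ tends to zero.

Several ingredients are classical. Our rule is Haber's antithetic stratification \cite{haber}, transferred to the sphere. One-sided control of second differences was used for the quadrature of convex functions in \cite{knp}, and semiconcavity of sliced losses in the positions of the atoms appears in \cite{tanguy}. Semiconcavity in $\theta$ would suffice for our first result when $p\ge2$. The sharp exponent for $1<p<2$ needs a further argument, based on the fact that one coupling on the line is optimal for all convex costs at once.

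Section \ref{Sec.Rule} describes the rule and Section \ref{Sec.Theory} states the results. Section \ref{Sec.Example} examines an example that can be solved in closed form. The proofs are collected in Section \ref{Sec.Proof}.

\section{Slicing with Local Designs}\label{Sec.Rule}
We first specify the class of methods and then construct an optimal one. Throughout,
$$
 m=d-1\ge1,\qquad s=\min\{p,3/2\},\qquad q=\min\{p-1,1\},
$$
and $M_a=\int|x|^a\,d(\mu+\nu)$. We denote by $\mathcal B$ the set of probability measures on the closed unit ball. Constants implicit in $\lesssim$, $\gtrsim$ and $\sim$ depend only on $d$ and $p$.

\subsection{Linear slicing rules}
\begin{definition}\label{Def:rule}
A linear rule with $n$ directions is a functional $A(F)=\sum_{i=1}^nw_iF(\theta_i)$, where $\theta_i\in\Sp$ and $w_i\in\mathbb R$ are random variables whose joint law does not depend on $F$. Its error is
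$$
 e(A)=\sup_{\mu,\nu\in\mathcal B}\big(\E|A(F_{\mu,\nu})-SW_p^p(\mu,\nu)|^2\big)^{1/2}.
$$
\end{definition}

The directions may be dependent, the weights may have any sign and size, and the rule may be biased. The definition covers Monte Carlo, deterministic and randomized quasi-Monte Carlo, and determinantal sampling. It also covers control neighbors and least squares control variates from a fixed family, such as spherical harmonics. It does not cover directions or control variates adapted to $(\mu,\nu)$, as in \cite{nguyenho}.

\subsection{The equal-weight rule}
For $1\le j\le d$ and $v\in[-1,1]^m$, put
$$
 \Pi_j(v)=(1+|v|^2)^{-1/2}(v_1,\dots,v_{j-1},1,v_j,\dots,v_m).
$$
The $2d$ congruent sets $\pm\Pi_j([-1,1]^m)$ tile the sphere, and the surface element is $(1+|v|^2)^{-d/2}dv$. Let $\Psi:[0,1]^m\to[-1,1]^m$ be the triangular map obtained by inverting the successive conditional distribution functions of this density. The density is smooth and positive, so $\Psi$ is smooth up to the boundary. Every continuous even function $G$ satisfies
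\begin{equation}\label{charts}
 \int_{\Sp}G\,d\sigma=\frac1d\sum_{j=1}^d\int_{[0,1]^m}G(\Pi_j\circ\Psi(\xi))\,d\xi.
\end{equation}
Note that $F_{\mu,\nu}$ is even.

Take $h$ with $1/h\in\mathbb N$ and set $n=2dh^{-m}$. Divide each of the $d$ cubes in \eqref{charts} into cells of side $h$. For $1\le i\le n/2$, let $\xi_i$ be the center of the $i$th cell and let $\Phi_i$ be the chart $\Pi_j\circ\Psi$ of its cube. Draw $U_i$ independently and uniformly from $[-h/2,h/2]^m$, and define
\begin{equation}\label{rule}
 A_n(F)=\frac1n\sum_{i=1}^{n/2}\Big(F(\Phi_i(\xi_i+U_i))+F(\Phi_i(\xi_i-U_i))\Big).
\end{equation}
The pair $\xi_i\pm U_i$ is a local design of strength one: with equal weights, it averages affine functions over its cell exactly. No linear system or neighbor search is required, and $A_n$ is unbiased by \eqref{charts}.

\section{Theoretical Behaviors}\label{Sec.Theory}
Write $\mathcal E_n(F)=A_n(F)-\int F\,d\sigma$. Our first theorem bounds this error for a given pair of measures, which may be discrete or have unbounded support.

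\begin{theorem}\label{Thm:upper}
Let $d\ge2$, $p\ge1$ and $M_{2p-1}<\infty$. Then
\begin{equation}\label{upper}
 \big(\E|\mathcal E_n(F_{\mu,\nu})|^2\big)^{1/2}\lesssim (M_1M_{2p-1})^{1/2}\,n^{-\frac12-\frac{s}{d-1}}.
\end{equation}
For $0<\delta<1$, the same bound multiplied by $\sqrt{\log(2/\delta)}$ holds for $|\mathcal E_n(F_{\mu,\nu})|$ with probability at least $1-\delta$.
\end{theorem}

For point clouds, the constant does not depend on the number of points. The exponent increases with $p$ until $p=3/2$ and is constant afterwards. The next theorem shows that both regimes are intrinsic to the problem.

\begin{theorem}\label{Thm:lower}
Let $d\ge2$, $p\ge1$ and $n\ge1$. Every linear rule $A$ with $n$ directions satisfies
$$
 e(A)\gtrsim n^{-\frac12-\frac{s}{d-1}}.
$$
\end{theorem}

Rounding $n$ down to the form $2dh^{-m}$, and using the zero rule when $n<2d$, we obtain for all $n$
\begin{equation}\label{sharp}
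 \inf_Ae(A)\sim n^{-\frac12-\frac{\min\{p,3/2\}}{d-1}}.
\end{equation}
In particular, accuracy $\varepsilon$ for $SW_2^2$ requires, and is achieved with, an order of $\varepsilon^{-2(d-1)/(d+2)}$ directions.

Theorem \ref{Thm:upper} does not apply to a measure that is optimized after the directions are drawn. Uniform convergence over clouds with a fixed number of points was studied in \cite{tanguy}. The following bound holds over all measures on the ball.

\begin{theorem}\label{Thm:uniform}
Let $d\ge2$, $p\ge1$ and $0<\delta<1$. With probability at least $1-\delta$,
\begin{equation}\label{uniform}
 \sup_{\mu,\nu\in\mathcal B}|\mathcal E_n(F_{\mu,\nu})|\lesssim
 n^{-\frac12-\frac{q}{d-1}-\frac1{d^2-1}}\sqrt{\log(n/\delta)}.
\end{equation}
Moreover, the supremum is $\lesssim n^{-(1+q)/(d-1)}$ for every realization.
\end{theorem}

Hence there are deterministic equal-weight rules whose worst-case error is $o(n^{-1/2})$ in every dimension. For $p\ge2$ they even beat the randomized Lipschitz rate $n^{-1/2-1/(d-1)}$. It also follows that a minimizer of $A_n(F_{\mu,\nu})$ over any family of $\mu\in\mathcal B$ minimizes $SW_p^p(\mu,\nu)$ up to twice the supremum in \eqref{uniform}.

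Our estimates also give a guarantee for spherical $t$-designs, that is, finite sets whose averages agree with $\sigma$ on polynomials of degree at most $t$. Such sets exist with $O(t^{d-1})$ points \cite{brv}, and Lipschitz continuity gives them the error $O(t^{-1})$.

\begin{proposition}\label{Prop:design}
If $\eta$ is the uniform measure on a spherical $t$-design and $M_p<\infty$, then
$$
 \Big|\int F_{\mu,\nu}\,d\eta-SW_p^p(\mu,\nu)\Big|\lesssim M_p\,t^{-\min\{p,2\}}.
$$
\end{proposition}

Table \ref{Tab} compares the exponents. Two limitations should be noted. The constants depend on $d$, so the gains matter mainly in low dimension. Also, while \eqref{sharp} settles the randomized problem, our deterministic bounds meet Theorem \ref{Thm:lower} only for $d=2$ and $p\ge2$. We do not determine the optimal deterministic exponent in the other cases.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
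\hline
 & $d=2$ & $d=3$ & $d=4$\\ \hline
Randomized, Lipschitz bound & $3/2$ & $1$ & $5/6$\\
Randomized, optimal order \eqref{sharp} & $2$ & $5/4$ & $1$\\ \hline
Fixed directions, Lipschitz bound & $1$ & $1/2$ & $1/3$\\
Fixed directions, Theorem \ref{Thm:uniform} & $2$ & $9/8$ & $9/10$\\ \hline
\end{tabular}
\caption{Exponents of $1/n$ for $p=2$. The last row omits $\sqrt{\log n}$ when $d\ge3$.}\label{Tab}
\end{table}

\section{Closed-Form Verifications}\label{Sec.Example}
Interlaced regular polygons, familiar from geometric tomography \cite{gardner}, show where the threshold $p=3/2$ comes from. Let $N\ge1$ and $\omega=\pi/N$. On the unit circle of the first two coordinates, let $\mu_N$ and $\nu_N$ be uniform on the even and the odd multiples of $\omega$, respectively. Write $(\theta_1,\theta_2)=r(\cos\varphi,\sin\varphi)$ with $r\ge0$.

\begin{lemma}\label{Lem:polygon}
We have $F_{\mu_N,\nu_N}(\theta)=r^pf_N(\varphi)$, where $f_N$ has period $\omega$ and
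$$
 f_N(\varphi)=c_N|\sin(\varphi-\omega/2)|^p\quad(0\le\varphi\le\omega),\qquad c_N\sim1.
$$
\end{lemma}

\begin{proof}
The factor $r^p$ follows by homogeneity. Rotation by $\omega$ exchanges the two measures, which gives the period. For $0<\varphi<\omega$, write each projected atom as the cosine of an angle in $[0,\pi]$. Each interval $[i\omega,(i+1)\omega]$, $0\le i<N$, contains one angle from each measure, and these two angles are $i\omega+\varphi$ and $(i+1)\omega-\varphi$. Sorting matches them. Their cosines differ by $2\sin((i+\frac12)\omega)|\sin(\varphi-\omega/2)|$. The formula follows with $c_N=N^{-1}\sum_i(2\sin((i+\frac12)\omega))^p\sim1$.
\end{proof}

We draw two conclusions from this formula.

1) For $N\ge2$, the derivative of $f_N$ has an order of $N$ jumps, each of size about $N^{1-p}$. Their squares sum to about $N^{3-2p}$. Thus large polygons are the hardest members of the family for $p<3/2$, and small ones are the hardest for $p>3/2$.

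2) For $d=2$, consider the randomly rotated grid $\varphi_0+i\pi/n$, $0\le i<n$. On $(\mu_n,\nu_n)$ it returns $f_n(\varphi_0)$, whose standard deviation has order $n^{-p}$. By \eqref{sharp}, this standard method is suboptimal for every $p<2$. The independence of the cells in \eqref{rule} therefore matters.

\section{Proofs}\label{Sec.Proof}
The upper bounds follow from estimates on second differences. The lower bound follows from the spherical harmonic expansion of the examples in Section \ref{Sec.Example}.

\subsection{Preliminaries on second differences}
Put $\Delta f(\xi,u)=f(\xi+u)+f(\xi-u)-2f(\xi)$. The first lemma turns a one-sided pointwise bound into a two-sided average bound.

\begin{lemma}\label{Lem:telescope}
Let $f:[0,1]^m\to\mathbb R$ be $\Lambda$-Lipschitz. Suppose that $D\ge0$ satisfies
\begin{equation}\label{defect}
 \sum_l\lambda_lf(\zeta_l)-f(\xi)\le D(\xi)
\end{equation}
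whenever $\xi=\sum_l\lambda_l\zeta_l$ is a convex combination of points of the cube with $|\zeta_l-\xi|\le2mh$. Then, for the cell centers $\xi_i$ of this cube and arbitrary $u_i\in[-h/2,h/2]^m$,
$$
 h^m\sum_i|\Delta f(\xi_i,u_i)|\lesssim\Lambda h^2+h^m\sum_i\big(D(\xi_i)+D(\xi_i+u_i)+D(\xi_i-u_i)\big).
$$
\end{lemma}

\begin{proof}
Call a cell interior if all the points $\xi_i\pm mhe_j$ lie in the cube, where the $e_j$ are the coordinate vectors. The other cells form a fraction $O(h)$ of all cells, and each has $|\Delta f|\lesssim\Lambda h$. They contribute $O(\Lambda h^2)$.

Consider an interior cell and drop the index $i$. The point $\xi+u$ is the convex combination of the points $\xi\pm mhe_j$ with weights $(1\pm u_j/h)/(2m)$. Applying \eqref{defect} at $\xi+u$ and at $\xi-u$ and adding, we get
$$
 \Delta f(\xi,u)\ge\frac1m\sum_{j=1}^m\Delta f(\xi,mhe_j)-D(\xi+u)-D(\xi-u).
$$
Applying it at $\xi$ gives $\Delta f(\xi,u)\le2D(\xi)$, and hence $|\Delta f(\xi,u)|\le4D(\xi)-\Delta f(\xi,u)$.

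It remains to sum $\Delta f(\xi_i,mhe_j)$ over the interior cells. Along a grid line parallel to $e_j$, this sum telescopes to at most $2m$ first differences, each bounded by $\Lambda mh$. There are at most $h^{1-m}$ such lines, so the normalized sum is $O(\Lambda h^2)$.
\end{proof}

\subsection{Ramp representation of the transport cost}
Let $Q_\mu(u)$, $0<u<1$, be the quantile function of $\theta_\#\mu$, with $\theta$ suppressed. Under a coupling $\gamma$ of $\mu$ and $\nu$, write $z=x-y$. We use the following standard fact. It is \cite[Theorem 2.9]{santambrogio}, combined with the gluing lemma to lift the monotone coupling to $\mathbb R^d$.

\begin{lemma}\label{Lem:monotone}
For each $\theta\in\mathbb R^d$ there is a coupling $\gamma_\theta$ of $\mu$ and $\nu$ such that, for every convex $\psi:\mathbb R\to[0,\infty)$,
$$
 T_\psi(\theta):=\inf_\gamma\int\psi(\theta\cdot z)\,d\gamma
 =\int\psi(\theta\cdot z)\,d\gamma_\theta=\int_0^1\psi(Q_\mu-Q_\nu)\,du.
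$$
\end{lemma}

For $b\ge0$, define the ramp $\psi_b(t)=(|t|-b)_+$ and put $F_b=T_{\psi_b}$. For $a>0$, let $\kappa_a$ be the measure on $[0,\infty)$ with $\kappa_a([0,b])=b^a$, and let $\kappa_0$ be the unit mass at $0$. Then $|t|^p=p\int\psi_b(t)\,d\kappa_{p-1}(b)$. Since $\gamma_\theta$ does not depend on $b$,
\begin{equation}\label{ramp}
 F_{\mu,\nu}=p\int F_b\,d\kappa_{p-1}(b).
\end{equation}

\begin{lemma}\label{Lem:ramp}
Let $a\ge0$ and $M_{a+1}<\infty$. For arbitrary $u_i\in[-h/2,h/2]^m$, put $Y_{i,b}=\Delta(F_b\circ\Phi_i)(\xi_i,u_i)$. Then $|Y_{i,b}|\lesssim hM_1$ and
$$
 \frac1n\sum_i\int|Y_{i,b}|\,d\kappa_a(b)\le C_{a,d}\,h^{1+\min\{a,1\}}M_{a+1}.
$$
\end{lemma}

\begin{proof}
Use $\gamma_\theta$ as a competitor at $\theta'$. For unit vectors $\theta,\theta'$, this gives
$$
 F_b(\theta')-F_b(\theta)\le|\theta-\theta'|\int|z|\one_{\{|z|\ge b\}}\,d\gamma_\theta\le2\Lambda_b|\theta-\theta'|,
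$$
where $\Lambda_b=\int|x|\one_{\{2|x|\ge b\}}\,d(\mu+\nu)$. Here we used $|z|\le2\max\{|x|,|y|\}$. Since $\Lambda_b\le M_1$, the first assertion follows. Furthermore,
\begin{equation}\label{int-lip}
 \int\Lambda_b\,d\kappa_a(b)=2^aM_{a+1}.
\end{equation}

We next verify \eqref{defect} for $F_b\circ\Phi$, where $\Phi$ is one of the charts. Fix a convex combination as in Lemma \ref{Lem:telescope} and set $t=\Phi(\xi)\cdot z$. By Taylor's formula, there is a constant $C_0=C_0(d)$ such that
$$
 \Phi(\zeta_l)\cdot z=t+v_l+v_l',\qquad \sum_l\lambda_lv_l=0,\quad|v_l|\le C_0h|z|,\quad|v_l'|\le C_0h^2|z|.
$$
The ramp $\psi_b$ is $1$-Lipschitz. It is affine on $[t-C_0h|z|,t+C_0h|z|]$ unless $||t|-b|\le C_0h|z|$. It vanishes at both $t+v_l$ and $t+v_l+v_l'$ if $b>(1+C_0)|z|$. Using $\gamma_{\Phi(\xi)}$ as a competitor at each $\Phi(\zeta_l)$, we obtain \eqref{defect} with
$$
 D_b(\xi)=C_0\int\Big(h|z|\one_{\{||t|-b|\le C_0h|z|\}}+h^2|z|\one_{\{b\le(1+C_0)|z|\}}\Big)d\gamma_{\Phi(\xi)}.
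$$
A subinterval of $[0,(1+C_0)|z|]$ of length at most $2C_0h|z|$ has $\kappa_a$-measure at most $C_{a,d}h^{\min\{a,1\}}|z|^a$. Hence, for every $\xi$,
\begin{equation}\label{int-defect}
 \int D_b(\xi)\,d\kappa_a(b)\le C_{a,d}\,h^{1+\min\{a,1\}}M_{a+1}.
\end{equation}
Apply Lemma \ref{Lem:telescope} to each $b$ and each chart, and integrate by means of \eqref{int-lip} and \eqref{int-defect}.
\end{proof}

\subsection{Error decomposition via local designs}
For a continuous even function $G$, define
$$
 B_i(G)=\max_{u\in[-h/2,h/2]^m}|\Delta(G\circ\Phi_i)(\xi_i,u)|.
$$

\begin{proposition}\label{Prop:decomp}
We have $|\mathcal E_n(G)|\le\frac2n\sum_iB_i(G)$ and $\E|\mathcal E_n(G)|^2\le n^{-2}\sum_iB_i(G)^2$. With probability at least $1-\delta$,
$$
 |\mathcal E_n(G)|\le\frac1n\Big(2\log\frac2\delta\,\sum_iB_i(G)^2\Big)^{1/2}.
$$
\end{proposition}

\begin{proof}
Let $Y_i=\Delta(G\circ\Phi_i)(\xi_i,U_i)$. Unbiasedness gives $\mathcal E_n(G)=n^{-1}\sum_i(Y_i-\E Y_i)$. The $Y_i$ are independent and satisfy $|Y_i|\le B_i(G)$. This gives the first two claims, and Hoeffding's inequality gives the third.
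\end{proof}

The following is the main estimate.

\begin{proposition}\label{Prop:main}
For $F=F_{\mu,\nu}$, whenever the moments on the right are finite,
\begin{equation}\label{main}
 \frac1n\sum_iB_i(F)\lesssim h^{1+q}M_p,\qquad
 \frac1n\sum_iB_i(F)^2\lesssim h^{2s}M_1M_{2p-1}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{ramp} and \eqref{int-lip}, $F$ is Lipschitz. Choose $u_i$ attaining $B_i(F)$. Then \eqref{ramp} gives $B_i(F)\le p\int|Y_{i,b}|\,d\kappa_{p-1}(b)$. The first bound is therefore Lemma \ref{Lem:ramp} with $a=p-1$.

For the second, expand the square and order the two variables of integration:
\begin{align*}
 B_i(F)^2&\le2p^2\int|Y_{i,b}|\Big(\int_{[0,b]}|Y_{i,b'}|\,d\kappa_{p-1}(b')\Big)d\kappa_{p-1}(b)\\
 &\lesssim hM_1\int|Y_{i,b}|\,d\kappa_{2p-2}(b).
\end{align*}
The last step uses $|Y_{i,b'}|\lesssim hM_1$ and $\kappa_{p-1}([0,b])\,d\kappa_{p-1}(b)\le d\kappa_{2p-2}(b)$. Now apply Lemma \ref{Lem:ramp} with $a=2p-2$, and note that $2+\min\{2p-2,1\}=2s$.
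\end{proof}

\subsection{Proofs of Theorem \ref{Thm:upper} and Proposition \ref{Prop:design}}

\begin{proof}[Proof of Theorem \ref{Thm:upper}]
Insert the second bound in \eqref{main} into Proposition \ref{Prop:decomp} and use $h\sim n^{-1/m}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:design}]
Write $F=F_{\mu,\nu}$. Using $\gamma_\theta$ at $\theta'$ and expanding $|\theta'\cdot z|^p$ gives
$$
 F(\theta')\le F(\theta)+g_\theta\cdot(\theta'-\theta)+CM_p|\theta'-\theta|^{1+q},\qquad|g_\theta|\lesssim M_p.
$$
For $p=1$ we take $g_\theta=0$. For $p>1$, $g_\theta$ is almost everywhere the gradient of the homogeneous extension of $F$, so it is measurable.

Replace $|\theta'-\theta|^{1+q}$ by the larger quantity $t^{-1-q}+t^{1-q}|\theta'-\theta|^2$, and call the resulting right-hand side $H(\theta,\theta')$. It is affine in $\theta'$ on the sphere.

By \cite{newman}, there is a polynomial $K\ge0$ on $[-1,1]$, of degree at most $t-1$, with
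$$
 \int K(\theta\cdot\theta')\,d\sigma(\theta')=1,\qquad\int K(\theta\cdot\theta')|\theta-\theta'|^2\,d\sigma(\theta')\lesssim t^{-2}.
$$
By symmetry, $\int K(\theta\cdot\theta')(\theta'-\theta)\,d\sigma(\theta')$ equals $-\theta/2$ times the second integral. Hence
$$
 \int K(\theta\cdot\theta')H(\theta,\theta')\,d\sigma(\theta')\le F(\theta)+C'M_pt^{-1-q}.
$$
This inequality and the normalization of $K$ also hold with $\eta$ in place of $\sigma$, since the integrands have degree at most $t$. For $(\lambda,\lambda')$ equal to either $(\sigma,\eta)$ or $(\eta,\sigma)$, we conclude that
$$
 \int F\,d\lambda'=\iint K(\theta\cdot\theta')F(\theta')\,d\lambda'(\theta')\,d\lambda(\theta)\le\int F\,d\lambda+C'M_pt^{-1-q}.
$$
Since $1+q=\min\{p,2\}$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:uniform}}
For finitely supported $\mu,\mu'\in\mathcal B$, define
$$
 \mathcal D(\mu,\mu')=\sup_H\max\Big\{|(\mu-\mu')(H)|,\ \Big|\int_Hx\,d(\mu-\mu')\Big|\Big\},
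$$
where $H$ ranges over open and closed half-spaces. Suppose that $\mathcal D(\mu,\mu')\le\varepsilon$ and $0<|\theta|\le1$. The $L^1$ distance between quantile functions equals that between distribution functions, so
\begin{equation}\label{quantile}
 \int_0^1|Q_\mu-Q_{\mu'}|\,du\le2\varepsilon.
\end{equation}
We show that second differences of the cost are more stable in $\mathcal D$ than the cost itself.

\begin{lemma}\label{Lem:stable}
Let $\mu,\mu',\nu,\nu'\in\mathcal B$ be finitely supported, with $\mathcal D(\mu,\mu')\le\varepsilon$ and $\mathcal D(\nu,\nu')\le\varepsilon$. Then $G=F_{\mu,\nu}-F_{\mu',\nu'}$ satisfies $\|G\|_\infty\lesssim\varepsilon$ and $B_i(G)\lesssim h^q\varepsilon$ for all $i$.
\end{lemma}

\begin{proof}
By symmetry and the triangle inequality, we may assume $\nu=\nu'$. The first claim follows from \eqref{quantile}.

For the second, split \eqref{ramp} into $b\le h$ and $b>h$. The first part is the transport cost of a $ph^{p-1}$-Lipschitz function. By \eqref{quantile}, it contributes $O(h^q\varepsilon)$ to $\|G\|_\infty$ and hence to $B_i(G)$. The second part is $T_\psi$, where
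$$
 \psi'(t)=p\,\mathrm{sign}(t)\,(|t|^{p-1}-h^{p-1})_+.
$$
This derivative vanishes at $0$ and is $\Lambda$-Lipschitz on $[-2,2]$, with $\Lambda\lesssim h^{q-1}$. It suffices to show that the corresponding part of $G$ is $O(\Lambda\varepsilon)$-Lipschitz on $\{|\theta|\le1\}$. That part is a Lipschitz function, so we need only bound its gradient almost everywhere.

Outside finitely many hyperplanes, the atoms of each measure have distinct projections, in a locally constant order. Let $X_\mu(u)$ be the atom at quantile level $u$, so that $Q_\mu=\theta\cdot X_\mu$. The gradient in question is
\begin{equation}\label{gradient}
\begin{split}
 &\int_0^1\psi'(Q_\mu-Q_\nu)(X_\mu-X_{\mu'})\,du\\
 &\quad+\int_0^1\big(\psi'(Q_\mu-Q_\nu)-\psi'(Q_{\mu'}-Q_\nu)\big)(X_{\mu'}-X_\nu)\,du.
\end{split}
\end{equation}
The second integral has norm at most $4\Lambda\varepsilon$ by \eqref{quantile}.

To treat the first, put $V_\mu(u)=\int_0^uX_\mu$. Given $u$, there are $t\in\mathbb R$ and a convex combination $\chi$ of the indicators of $\{\theta\cdot x<t\}$ and $\{\theta\cdot x\le t\}$ such that $\int\chi\,d\mu=u$. With $u'=\int\chi\,d\mu'$, we have
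$$
 V_\mu(u)=\int\chi x\,d\mu,\qquad V_{\mu'}(u')=\int\chi x\,d\mu',\qquad|u-u'|\le\varepsilon.
$$
Since $V_{\mu'}$ is $1$-Lipschitz, it follows that $|V_\mu(u)-V_{\mu'}(u)|\le2\varepsilon$. Quantile functions are monotone, so the step function $\psi'(Q_\mu-Q_\nu)$ has total variation at most $4\Lambda$. Its modulus is at most $2\Lambda$. Summation by parts now bounds the first integral in \eqref{gradient} by $12\Lambda\varepsilon$.
\end{proof}

We also need the following theorem of Matou\v sek \cite{matousek,matousekbook}.

\begin{lemma}\label{Lem:matousek}
Let $0<\varepsilon\le1$. Every finitely supported probability measure on $\mathbb R^d$ is approximated within $\varepsilon$, on all half-spaces, by the uniform measure on a multiset of at most $C_d\varepsilon^{-2d/(d+1)}$ points of its support.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Thm:uniform}]
The bound for every realization follows from Proposition \ref{Prop:decomp} and the first part of \eqref{main}. We prove \eqref{uniform} by chaining.

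Let $\Gamma$ be an $n^{-2}$-net of the unit ball with $0\in\Gamma$ and $\log|\Gamma|\lesssim\log n$. Moving all mass to the nearest point of $\Gamma$ changes $F_{\mu,\nu}$ by $O(n^{-2})$, which is within the required bound. We may therefore consider only measures on $\Gamma$.

For such a measure $\mu$, consider the $d+1$ nonnegative measures $\mu$ and $(1+x_l)\mu$, $1\le l\le d$. For each one, record its mass up to $\varepsilon$ and, if the mass is positive, an approximation of its normalization from Lemma \ref{Lem:matousek}. Two measures with the same record are at $\mathcal D$-distance $O(\varepsilon)$. Choosing one measure for each record and rescaling $\varepsilon$, we obtain an $\varepsilon$-net for $\mathcal D$ whose cardinality has logarithm $O(\varepsilon^{-2d/(d+1)}\log n)$.

Let $\varepsilon_j=2^{-j}$ and $J=\lceil2\log_2n\rceil$. At level $j=0$, the point mass at the origin is a net by itself. Given $(\mu,\nu)$, let $F^j$ be the cost function of its approximating pair at level $j$. Then $F^0=0$ and $\|F_{\mu,\nu}-F^J\|_\infty\lesssim n^{-2}$.

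For $G^j=F^j-F^{j-1}$, Lemma \ref{Lem:stable} gives $\max_iB_i(G^j)\lesssim h^q\varepsilon_j$, while \eqref{main} gives $n^{-1}\sum_iB_i(G^j)\lesssim h^{1+q}$. Therefore
$$
 \frac1n\sum_iB_i(G^j)^2\lesssim h^{2q}\varepsilon_j\min\{\varepsilon_j,h\}.
$$
Apply Proposition \ref{Prop:decomp} and a union bound to all possible $G^j$, with total failure probability $2^{-j}\delta$ at level $j$. With probability at least $1-\delta$, simultaneously for all pairs,
$$
 |\mathcal E_n(F^J)|\lesssim n^{-1/2}h^q\sqrt{\log(n/\delta)}\,\sum_{j=1}^J\varepsilon_j^{-d/(d+1)}\big(\varepsilon_j\min\{\varepsilon_j,h\}\big)^{1/2}.
$$
Since $1/2<d/(d+1)<1$, the terms decay geometrically on both sides of $\varepsilon_j\sim h$. The sum is thus $O(h^{1/(d+1)})$. Substituting $h\sim n^{-1/(d-1)}$ gives \eqref{uniform}.
\end{proof}

\subsection{Construction of hard-to-integrate functions for the lower bound}
We begin with the Fourier coefficients $\widehat f_N(j)=\frac1{2\pi}\int_0^{2\pi}f_N(\varphi)e^{-\mathrm ij\varphi}d\varphi$ of the polygon costs.

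\begin{lemma}\label{Lem:fourier}
For every $N\ge1$, we have $\widehat f_N(2N)\gtrsim N^{-p}$. If $p>1$, then $|\widehat f_2(j)|\gtrsim j^{-2}$ for all sufficiently large multiples $j$ of $4$.
\end{lemma}

\begin{proof}
Lemma \ref{Lem:polygon} and symmetry give
$$
 \widehat f_N(2N)=\frac{2c_N}\omega\int_0^{\omega/4}\big(\sin^p(\omega/2-x)-\sin^px\big)\cos(2\pi x/\omega)\,dx.
$$
The integrand is nonnegative. On $[0,\omega/8]$ it is at least $2^{-1/2}(\sin\frac{3\omega}8-\sin\frac\omega8)^p\gtrsim\omega^p$. This proves the first claim.

For $p>1$, the derivative $f_2'$ is absolutely continuous on $[0,\pi/2]$, and $f_2'(\frac\pi2-)=-f_2'(0+)>0$. Two integrations by parts and the Riemann--Lebesgue lemma show that $j^2\widehat f_2(j)\to\frac4\pi f_2'(\frac\pi2-)$ along the multiples of $4$.
\end{proof}

Let $\mathbb H_\ell$ be the space of spherical harmonics of degree $\ell$, with dimension $Z_\ell\lesssim(1+\ell)^{m-1}$. Let $P_\ell$ be the orthogonal projection onto $\mathbb H_\ell$ in $L^2(\sigma)$. Call $\ell\ge0$ \emph{admissible} if it is even when $d\ge3$, or a multiple of $4$ when $d=2$. A product of two harmonics of admissible degrees is a sum of harmonics of admissible degrees. In the coordinates of Section \ref{Sec.Example}, put
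$$
 g_j(\theta)=r^pe^{\mathrm ij\varphi}.
$$

\begin{lemma}\label{Lem:harmonic}
For every $\ell\ge0$, we have $P_\ell g_\ell\ne0$. There is $\ell_0=\ell_0(d,p)$ such that every admissible $\ell>\ell_0$ satisfies
$$
 \sum_{0\le j\le\ell,\ 4\mid j}\|P_\ell g_j\|_2^2\gtrsim1.
$$
\end{lemma}

\begin{proof}
The function $g_\ell$ has a positive inner product with the harmonic $r^\ell e^{\mathrm i\ell\varphi}$, which proves the first claim. If $d=2$, then $g_\ell\in\mathbb H_\ell$ has norm one, and the second claim follows.

Let $d\ge3$ and $\alpha=(d-4)/2>-1$. Under $\sigma$, the variable $\tau=r^2$ has density $(\alpha+1)(1-\tau)^\alpha$ on $[0,1]$, and $\varphi$ is uniform and independent of $\tau$. Take a multiple $j$ of $4$ in $[\ell/3,2\ell/3]$ and set $k=(\ell-j)/2$. Let $S$ be the Jacobi polynomial of degree $k$ defined by
$$
 \tau^j(1-\tau)^\alpha S(\tau)=\frac1{k!}\frac{d^k}{d\tau^k}\big(\tau^{j+k}(1-\tau)^{\alpha+k}\big).
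$$

We claim that $Y=r^je^{\mathrm ij\varphi}S(r^2)$ belongs to $\mathbb H_\ell$. It is a polynomial of degree $\ell$. Given a polynomial of lower degree, average it over orthogonal maps of the last $d-2$ coordinates and extract its $j$th Fourier mode in $\varphi$. The result is $r^je^{\mathrm ij\varphi}$ times a polynomial in $\tau$ of degree less than $k$, which is orthogonal to $Y$. This proves the claim.

Since $j\sim k\sim\ell$, the norm formula for Jacobi polynomials \cite[(4.3.3)]{szego} gives
$$
 \frac{\|Y\|_2^2}{\alpha+1}=\frac{\Gamma(k+j+1)\Gamma(k+\alpha+1)}{(2k+j+\alpha+1)\,k!\,\Gamma(k+j+\alpha+1)}\sim\ell^{-1}.
$$
Put $\beta=(j-p)/2$, so that $\beta\sim\ell$ for large $\ell$. Then
$$
 \langle g_j,Y\rangle=(\alpha+1)\int_0^1\tau^{-\beta}\,\tau^j(1-\tau)^\alpha S(\tau)\,d\tau.
$$
Integrate by parts $k$ times. The boundary terms vanish because $j-\beta+1>0$ and $\alpha+1>0$. The remaining Beta integral yields
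$$
 \frac{\langle g_j,Y\rangle}{\alpha+1}
 =\frac{\Gamma(\beta+p+1)}{\Gamma(\beta)}\cdot\frac{\Gamma(k+\alpha+1)}{k!}\cdot\frac{\Gamma(\beta+k)}{\Gamma(\beta+k+p+\alpha+2)}\sim\ell^{-1}.
$$
Thus $\|P_\ell g_j\|_2^2\ge|\langle g_j,Y\rangle|^2/\|Y\|_2^2\gtrsim\ell^{-1}$. There are $\gtrsim\ell$ choices of $j$, which completes the proof.
\end{proof}

For a signed measure $\rho$, set $a_\ell(\rho)=\sum_k\rho(Y_{\ell,k})^2$, where $\{Y_{\ell,k}\}_k$ is a real orthonormal basis of $\mathbb H_\ell$. The next lemma allows arbitrary weights. Its proof is related to the squared-kernel technique of \cite{hknv}.

\begin{lemma}\label{Lem:rank}
There is an integer $L\sim n^{1/m}$ such that every $\rho=\sum_{i=1}^nw_i\delta_{\theta_i}-\sigma$ satisfies
$$
 \sum_{\ell\le L\ \mathrm{admissible}}a_\ell(\rho)\ge\frac12.
$$
\end{lemma}

\begin{proof}
Choose $L\sim n^{1/m}$ so that the sum of the spaces $\mathbb H_\ell$ with admissible $\ell\le L/2$ has dimension $Z\ge2n$. Let $\phi_1,\dots,\phi_Z$ be a real orthonormal basis of this sum. Rotation invariance gives $\sum_k\phi_k^2\equiv Z$.

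The matrix $(\rho(\phi_k\phi_l))_{k,l}$ is a symmetric matrix of rank at most $n$ minus the identity. Its squared Frobenius norm is therefore at least $Z-n$. Let $g$ be the sum of $\rho(Y_{\ell,k})Y_{\ell,k}$ over all $k$ and all admissible $\ell\le L$. Then $\rho(\phi_k\phi_l)=\int g\phi_k\phi_l\,d\sigma$, and Bessel's inequality gives
$$
 Z-n\le\sum_k\int g^2\phi_k^2\,d\sigma=Z\|g\|_2^2.
$$
Since $\|g\|_2^2$ is the sum in the statement, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:lower}}
We average over rotations and expand in spherical harmonics, in the spirit of the lower bound for approximating a ball by zonotopes \cite{blm}.

\begin{proof}[Proof of Theorem \ref{Thm:lower}]
Assume that $e=e(A)$ is finite, and let $\rho=\sum_iw_i\delta_{\theta_i}-\sigma$. Let $R$ be uniform in $O(d)$ and independent of $\rho$. For a continuous function $g$, put
$$
 \mathcal N(g)=\E|\rho(g\circ R)|^2.
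$$
The spaces $\mathbb H_\ell$ are pairwise inequivalent irreducible representations of $O(d)$. Schur orthogonality and Bessel's inequality, applied for each fixed $\rho$, give
\begin{equation}\label{schur}
 \mathcal N(g)\ge\sum_\ell\|P_\ell g\|_2^2\,\frac{\E a_\ell(\rho)}{Z_\ell}.
\end{equation}

Since $\mathcal B$ is invariant under $O(d)$, we have $\mathcal N(F_{\mu_N,\nu_N})\le e^2$. Let $R_\vartheta$ be the rotation by $\vartheta$ in the first two coordinates. Then $R_\vartheta R$ has the same law as $R$. By Lemma \ref{Lem:polygon}, the function $\vartheta\mapsto\rho(F_{\mu_N,\nu_N}\circ R_\vartheta R)$ has Fourier coefficients $\widehat f_N(j)\rho(g_j\circ R)$. Parseval's identity therefore gives
\begin{equation}\label{parseval}
 \sum_j|\widehat f_N(j)|^2\,\mathcal N(g_j)\le e^2\qquad(N\ge1).
\end{equation}

Take $N=j/2$ in \eqref{parseval} for even $j>0$, and $N=1$ for $j=0$. By Lemma \ref{Lem:fourier},
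\begin{equation}\label{single}
 \mathcal N(g_j)\lesssim(1+j)^{2p}e^2\qquad\text{for all even }j\ge0.
\end{equation}
Let $L$ be as in Lemma \ref{Lem:rank}. Let $\mathcal J$ consist of the even integers in $[0,\ell_0]$ and the multiples of $4$ in $[0,L]$. We claim that
\begin{equation}\label{sum}
 \sum_{j\in\mathcal J}\mathcal N(g_j)\lesssim L^{2s+1}e^2.
\end{equation}
For $p\le3/2$, this follows by summing \eqref{single}. For $p>3/2$, use \eqref{parseval} with $N=2$ and the second part of Lemma \ref{Lem:fourier}. They bound the total contribution of the large multiples of $4$ by $O(L^4e^2)$. The remaining boundedly many indices are covered by \eqref{single}.

By Lemma \ref{Lem:harmonic}, $\sum_{j\in\mathcal J}\|P_\ell g_j\|_2^2\gtrsim1$ for every admissible $\ell\le L$. Summing \eqref{schur} over the $g_j$ with $j\in\mathcal J$, and using \eqref{sum} and Lemma \ref{Lem:rank}, we obtain
$$
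 L^{2s+1}e^2\gtrsim\sum_{\ell\le L\ \mathrm{admissible}}\frac{\E a_\ell(\rho)}{Z_\ell}\gtrsim L^{1-m}.
$$
Hence $e\gtrsim L^{-s-m/2}\sim n^{-1/2-s/m}$, as required.
\end{proof}

\end{document}
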